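# The price of zooming in noisy surrogate optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zooming makes surrogate optimization cheap by concentrating the work near the current best point. We determine what it costs in accuracy. Suppose that at most $\beta n$ of $n$ evaluations lie farther than $\ell$ from the returned point. We assume Gaussian noise and fixed dimension. The objective ranges over a small ball, in the native norm of the multiquadric $\sqrt{c^2+|x|^2}$, around a function that is analytic in the corresponding tube and has a unique, nondegenerate, interior minimizer. For bounded $\ell$ with $\beta n\ell^2\ge n^{\varepsilon}$, the minimax regret has exact order
$$\frac{\log^2 n}{n}\,\min\Big\{\frac1\beta,\ \Big(1+\frac{\kappa}{\log(2+\kappa)}\Big)^2\Big\},\qquad \kappa=\frac{\log(1/\beta)}{\ell\log n}.$$
We also find leading constants for a fixed radius and $n^\theta$ distant evaluations. On a bounded domain that contains the zoomed ball, and for $\theta$ up to an explicit positive value, the constant does not depend on $\theta$. It is proportional to the squared arithmetic–geometric mean of $1$ and $\coth(\pi\ell/c)$. If evaluations are allowed throughout $\mathbb R^d$, an elliptic integral gives the constant for every $\theta\in(0,1]$.

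## 1 Introduction

We study the problem
$$\text{minimize } F(x)\ \text{ over a box }\mathcal D\subset\mathbb R^d,\qquad\text{given } Y_i=F(X_i)+\xi_i,\quad i=1,\dots,n. \tag{1}$$
The points $X_i$ are chosen adaptively, and the errors $\xi_i$ are independent $N(0,\tau^2)$ with $\tau>0$. An algorithm returns $\hat x\in\mathcal D$ and incurs the regret $F(\hat x)-\min_{\mathcal D}F$.

The ProSRS algorithm of Shou and West [1] adds a zoom strategy to the stochastic response surface method [2]. It shrinks the domain around the best point, fits a multiquadric surrogate to the data inside, and zooms out with a small probability. The motivation is that a local fit should be about as good as a global one near the optimum. Their convergence theorem gives no rate and does not cover the returned point. It therefore leaves open how small the box, and how rare the excursions from it, can be made without losing accuracy.

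For objectives of finite smoothness $s$ with a nondegenerate minimum, the optimal regret is $n^{-(s-1)/s}$ [3, 4]. Its dependence on dimension was settled recently for strongly convex functions [6, 7], and letting $s$ grow brings the rate close to $1/n$ [5]. For finite $s$, zooming loses nothing in rate: Belitser, Ghosal and van Zanten [8] attain the optimum by fitting a polynomial in a shrinking box.

The closest lower bounds are those of Shamir [9], Decock and Teytaud [10], and Astete-Morales, Cauwet and Teytaud [11]. They show that sampling very near the optimum slows convergence, because nearby translates of the objective are hard to distinguish there. For quadratics, that argument gives order $1/(n(\ell^2+\beta))$ in our notation. It identifies neither the rate nor the threshold for the functions that a multiquadric surrogate models.

In this work we prove matching lower and upper bounds for those functions, under the assumptions of Section 2. We obtain (1) the exact order of the regret as a function of the radius $\ell$ and the distant fraction $\beta$, (2) a necessary and sufficient condition for zooming to preserve the optimal rate, (3) a proof that nested boxes shrinking to zero on any fixed schedule lose that rate, and (4) leading constants for a fixed radius. The lower bounds hold for every surrogate and every rule for selecting the returned point.

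Several of the tools are classical. Exact constants for analytic functions under passive observation appear in [12]. The duality between designs and extremal functions goes back to Elfving [13], and is applied to slopes in [14]. We use the van Trees inequality as in [15]. Blaschke products and elliptic functions are standard in optimal recovery [16], and discretizing a potential is standard in weighted approximation [17]. To our knowledge, the reduction of zooming to a two-level extremal problem and the resulting trade-offs are new.

Section 2 gives the model and an algorithm. Section 3 states the theorems, Section 4 evaluates the constants, and Section 5 concludes. The proofs are in the appendices.

## 2 The zoom model and a matching algorithm

Write $\mathbb S_b=\{z\in\mathbb C:|\operatorname{Im}z|<b\}$ and $\mathbb T_b=\{z\in\mathbb C^d:|\operatorname{Im}z|<b\}$, with Euclidean norms. Throughout,
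$$a=c/2,\qquad t=\tfrac12\log n,\qquad q=\tfrac12\log(1/\beta).$$
The positive constants $C$ and $c_0$ may change from line to line.

### 2.1 Objective functions

Up to a negative factor, the generalized Fourier transform of the multiquadric is $w(\omega)=|\omega|^{-(d+1)/2}K_{(d+1)/2}(c|\omega|)$ [18, Theorem 8.15]. It has order $|\omega|^{-d-1}$ at zero and $|\omega|^{-(d+2)/2}e^{-c|\omega|}$ at infinity. The native space consists of the real functions
$$h(x)=h(0)+\int(e^{i\omega\cdot x}-1)\hat h(\omega)\,d\omega,\qquad \|h\|^2=h(0)^2+\int\frac{|\hat h|^2}{w}<\infty .$$

Fix a function $F_0$ that is real on $\mathbb R^d$, holomorphic on $\mathbb T_a$, and of polynomial growth on each narrower tube. Polynomials, multiquadric surrogates and members of the native space all qualify. Assume that $F_0$ has a unique minimizer $x_0$ on $\mathcal D$, that $x_0$ is interior, and that $H=\nabla^2F_0(x_0)$ is positive definite. The class of objectives is
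$$\mathcal F_\eta=\{F_0+h:\|h\|\le\eta\}.$$

The native norm dominates the $C^3(\mathcal D)$ norm (Lemma A.1). We may therefore take $\eta>0$ so small that each $F\in\mathcal F_\eta$ has a unique minimizer $x_F$, which is interior, and
$$F(x)-F(x_F)\ge c_0|x-x_F|^2\qquad(x\in\mathcal D). \tag{2}$$
As $\eta\to0$, we have $x_F\to x_0$ and $H_F:=\nabla^2F(x_F)\to H$ uniformly.

### 2.2 Zoomed algorithms

A possibly randomized algorithm is **$(\ell,\beta)$-zoomed** if it always satisfies
$$\#\{i\le n:|X_i-\hat x|>\ell\}\le\beta n .$$
Distant evaluations count even if they serve only to choose the box. Let $R_n(\ell,\beta)$ be the infimum, over these algorithms, of the worst expected regret on $\mathcal F_\eta$.

In the *confined* setting all evaluations lie in $\mathcal D$. In the *unconfined* setting they may lie anywhere in $\mathbb R^d$. The parameters may depend on $n$, subject to
$$\ell=O(1),\qquad 0<\beta\le1,\qquad \beta n\ell^2\ge n^\varepsilon\ \text{ for a fixed }\varepsilon>0. \tag{3}$$
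The last condition provides enough distant evaluations to locate the minimizer within $\ell$.

### 2.3 A differentiation formula

Let $0<r\le L$. Call $f$ *admissible* if it is holomorphic on $\mathbb S_b$, real on $\mathbb R$, and
$$|f|\le1\text{ on }[-r,r],\qquad |f|\le e^q\text{ on }[-L,L],\qquad |f|\le e^T\text{ on }\mathbb S_b.$$
Let $M(r,L,b;q,T)$ be the supremum of $|f'(0)|$ over admissible $f$.

Fix $\lambda\in(0,1)$ and a constant $L\ge\lambda\ell$, and put $W=M(\lambda\ell,L,\lambda a;q,t/\lambda)$. Lemma B.1 provides $O(\log n)$ nodes $s_j$ with weights $w_j$. The *inner* nodes lie in $[-\lambda\ell,\lambda\ell]$ and the *outer* nodes in $[-L,L]$. They satisfy
$$\sum_{\rm inner}|w_j|+e^q\sum_{\rm outer}|w_j|\le W,\qquad \Big|f'(0)-\sum_jw_jf(s_j)\Big|\le3We^{-t/\lambda}\sup_{\mathbb S_{\lambda a}}|f| \tag{4}$$
for every bounded holomorphic $f$ on $\mathbb S_{\lambda a}$ that is real on $\mathbb R$.

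To estimate the derivative of $F$ at $x$ in a unit direction $v$ with budget $m$, evaluate the points $x+s_jv$. Use $\lceil m|w_j|/W\rceil$ repetitions at an inner node and $\lceil me^{-q}|w_j|/W\rceil$ at an outer node. If $\bar Y_j$ are the sample means, the estimate is $\sum_jw_je^{-s_j^2}\bar Y_j$.

### 2.4 The algorithm

**Algorithm 1.** Let $J=\lceil3/\varepsilon\rceil$.

1. Evaluate $F$ on the tensor Chebyshev grid in $\mathcal D$ with $\lfloor(\beta n/\log n)^{1/d}\rfloor$ points per axis. Fit a polynomial $g$ of coordinate degree $\lceil\log^2n\rceil$ by least squares.
2. Let $x^0$ minimize $g$ on $\mathcal D$. Let $\tilde H=\nabla^2g(x^0)$ have eigenvalues $h_i$ and orthonormal eigenvectors $v_i$.
3. For $k=0,\dots,J$, estimate $\nabla F(x^k)$, giving direction $v_i$ the budget $m_kh_i^{-1/2}/\operatorname{tr}\tilde H^{-1/2}$. Here $m_k=n/\log n$ for $k<J$, and $m_J=n-(J+2)n/\log n$. Set $x^{k+1}=x^k-\tilde H^{-1}\widehat{\nabla F}(x^k)$.
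4. Return $x^{J+1}$.

The algorithm stops and returns $x^0$ if $\tilde H$ is not positive definite, or if an iterate leaves $\mathcal D\cap B(x^0,(1-\lambda)\ell/2)$. In the confined setting it also does so before evaluating any node outside $\mathcal D$. Unused evaluations are made at the returned point. All informative evaluations fit into $J+2$ parallel rounds.

## 3 Convergence rates

The first theorem gives the order of the regret throughout the range (3).

**Theorem 1.** *Let $F_0$ be as in Section 2.1, let $\eta>0$ be sufficiently small, and assume (3). In both settings,*
$$R_n(\ell,\beta)\asymp\frac{\log^2n}{n}\min\Big\{\frac1\beta,\ \Big(1+\frac\kappa{\log(2+\kappa)}\Big)^2\Big\},\qquad\kappa=\frac{\log(1/\beta)}{\ell\log n}.$$

*Proof.* See Appendix C. ∎

Zooming thus preserves the unrestricted rate $\log^2n/n$ exactly when $\min\{1/\beta,\kappa\}$ stays bounded. If $\beta\to0$, this means that $\beta\ge n^{-C\ell}$ for some $C$. Beyond this threshold the loss can be polynomial. For $\ell=n^{-\alpha}$ and $\beta=n^{-\gamma}$, with $\alpha,\gamma>0$ and $2\alpha+\gamma<1$, the regret has order $\min\{n^{\gamma-1}\log^2n,\ n^{2\alpha-1}\}$.

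**Corollary 3.1.** *Fix any sequence $\delta_i\to0$. Suppose an algorithm adaptively chooses sets $\Omega_1\supseteq\Omega_2\supseteq\cdots$ with $\operatorname{diam}\Omega_i\le\delta_i$, $X_i\in\Omega_i$ and $\hat x\in\Omega_n$. Then its worst expected regret on $\mathcal F_\eta$, divided by $\log^2n/n$, tends to infinity.*

*Proof.* The algorithm is $(\ell,n^{-1/2})$-zoomed with $\ell=\max\{\delta_{\lceil\sqrt n\rceil},n^{-1/8}\}$. Condition (3) holds, and $\kappa=1/(2\ell)\to\infty$. ∎

Now fix $\ell$ and put $s=\sinh(\pi\ell/c)$. For $\theta\in[0,1]$, define $Z_\theta>0$ by
$$\frac2\pi\int_0^{\pi/2}\sqrt{\frac{Z_\theta^2s^2+\theta^2\sin^2\varphi}{s^2+\sin^2\varphi}}\;d\varphi=1. \tag{5}$$
The left side increases strictly in $Z_\theta$ and in $\theta$. Hence $Z_\theta$ is unique and decreases strictly to $Z_1=1$. Gauss's integral for the arithmetic–geometric mean gives
$$Z_0=\operatorname{AGM}\big(1,\coth(\pi\ell/c)\big).$$
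We write $R_n\simeq r_n$ if both $\liminf_n R_n/r_n$ and $\limsup_nR_n/r_n$ tend to $1$ as $\eta\to0$.

**Theorem 2.** *Let $F_0$ be as in Section 2.1. Fix $\ell>0$, let $\beta n=n^\theta$, and put $C_0=\tau^2(\operatorname{tr}H^{-1/2})^2/(2c^2)$.*

*(a) In the confined setting, suppose that the closed ball $B(x_0,\ell)$ lies in the interior of $\mathcal D$. Let $L_*=\max_{x\in\mathcal D}|x-x_0|$ and*
$$\theta_*=\frac{2Z_0s}{c}\int_{L_*}^\infty\frac{dx}{\sqrt{\sinh^2(\pi x/c)-s^2}} .$$
*Then $0<\theta_*<1$, and for every $\theta\in(0,\theta_*]$,*
$$R_n\simeq C_0\operatorname{AGM}\big(1,\coth(\pi\ell/c)\big)^2\,\frac{\log^2n}{n}.$$

*(b) In the unconfined setting, for every $\theta\in(0,1]$,*
$$R_n\simeq C_0Z_\theta^2\,\frac{\log^2n}{n}.$$

*Proof.* See Appendix D. ∎

The case $\theta=1$ imposes no restriction, so $Z_\theta^2$ is the exact price of zooming in (b). Part (a) says that on a bounded domain, raising the distant budget from an arbitrarily small power of $n$ to $n^{\theta_*}$ gains nothing at leading order. By monotonicity, its lower bound also covers algorithms that use no distant evaluations.

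## 4 Numerical values

ProSRS uses the zoom factor $0.4$. The table evaluates the closed form for $Z_0^2$ along radii with that ratio. No simulation is involved.

| $\ell/c$ | 0.5 | 0.2 | 0.08 | 0.032 | 0.0128 |
|---|---|---|---|---|---|
| $Z_0^2$ | 1.09 | 1.87 | 5.13 | 18.0 | 72.1 |

Local data are almost fully efficient while the radius is comparable to the shape parameter, which supports the intuition of [1] in that range. For smaller radii the price is asymptotic to $c^2/(2\ell\log(c/\ell))^2$, and no improvement of the local surrogate can avoid it.

## 5 Conclusion

Near an analytic objective with a nondegenerate minimum, we found the order of the regret for every radius and distant budget satisfying (3). We also found leading constants for fixed radii. In contrast with finite smoothness, a search that only zooms in, on a fixed schedule tending to zero, cannot attain the optimal rate.

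These results are asymptotic and concern the returned point. They limit how far the zoom strategy can be pushed. They do not give the rate of ProSRS at its published parameter values, nor the rate of the unobserved best evaluated point studied in [1].

## Appendix A. Lower bounds from one-dimensional functions

**Lemma A.1.** *(i) Every $h$ in the native space extends holomorphically to $\mathbb T_a$. For $b<a$, it satisfies $|h(z)|\le C_b\|h\|(1+|z|)$ on $\mathbb T_b$.*

*(ii) Let $b>a$, and let $f$ be odd, bounded and holomorphic on $\mathbb S_b$, and real on $\mathbb R$. Define*
$$\Psi(x)=e^{-|x-x_0|^2}\,\frac{x-x_0}{|x-x_0|}\,f(|x-x_0|).$$
*Each component of $\Psi$ has native norm at most $C_b\sup_{\mathbb S_b}|f|$. Moreover, $D\Psi(x_0)=f'(0)I$ and $|\Psi(x)|\le|f(|x-x_0|)|$.*

*Proof.* (i) Use $|e^{i\omega\cdot z}-1|\le\min\{|\omega||z|,2\}e^{b|\omega|}$, Cauchy–Schwarz, and the asymptotics of $w$.

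(ii) For $z\in\mathbb T_b$, let $\zeta^2=z\cdot z$. Then
$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le2|\operatorname{Im}z|^2,\qquad |z|^2\le|\zeta|^2+2b^2.$$
Since $f(\zeta)/\zeta$ is even, $zf(\zeta)/\zeta$ is holomorphic on $\mathbb T_b$. The Schwarz lemma gives $|f(\zeta)/\zeta|\le\sup|f|/\max\{|\zeta|,b\}$, so this map is bounded by $\sqrt3\sup|f|$.

Choose $b'\in(a,b)$. Shifting the contour of the Fourier integral gives $|\hat\Psi(\omega)|\le Ce^{-b'|\omega|}\sup|f|$. As $2b'>c$, the norm bound follows. The other claims are immediate. ∎

In the unconfined setting put $L_*=\infty$. In the confined setting, $L_*=\max_{x\in\mathcal D}|x-x_0|$.

**Proposition A.2.** *Assume (3) and fix $\lambda\in(0,1)$. Let $f_n$ be odd, holomorphic on $\mathbb S_{a/\lambda}$ and real on $\mathbb R$. Suppose that, for some $V_n\ge1$,*

- *$|f_n|\le1$ on $[-\ell/\lambda,\ell/\lambda]$, and $|f_n(x)|\le V_n$ for real $|x|\le L_*$;*
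- *$\sup_{\mathbb S_{a/\lambda}}|f_n|=o(\sqrt n)$, and $0<f_n'(0)=O(te^q)$.*

*Then*
$$R_n(\ell,\beta)\ge(1-o(1))\,\frac{\tau^2(\operatorname{tr}H^{-1/2})^2f_n'(0)^2}{2n\,(1+\beta(V_n^2-1))}.$$

*Proof.* Let $\Psi$ be the map built from $f_n$, and set $\rho=f_n'(0)/\sqrt n$. By (3), $\rho=O(t/\sqrt{\beta n})=o(\ell)$. Fix $N$ and consider
$$F_p=F_0+p\cdot\Psi,\qquad |p|\le N/\sqrt n .$$
By Lemma A.1, $\|F_p-F_0\|\to0$ uniformly in $p$. So $F_p\in\mathcal F_\eta$ for large $n$, and its minimizer $x_p$ tends to $x_0$. The stationarity condition reads $0=f_n'(0)p+(H+o(1))(x_p-x_0)$. With $A=f_n'(0)H^{-1/2}$, it gives
$$H^{1/2}(x_0-x_p)=Ap+o(\rho).$$
All these vectors lie in a ball $\mathcal B$ of radius $C_N\rho$ about the origin.

Take any zoomed algorithm. Let $\mathcal E$ be the event that more than $\beta n$ evaluations lie outside $B(x_0,\ell/\lambda)$. Set $U=0$ on $\mathcal E$. Off $\mathcal E$, let $U$ be the projection of $H^{1/2}(x_0-\hat x)$ onto $\mathcal B$. We claim that, uniformly,
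$$F_p(\hat x)-F_p(x_p)\ge\tfrac12|U-Ap|^2-o(\rho^2). \tag{6}$$

On $\mathcal E$, some evaluation outside $B(x_0,\ell/\lambda)$ is within $\ell$ of $\hat x$. Hence $|\hat x-x_0|\ge(1/\lambda-1)\ell\gg\rho$. By (2), the left side of (6) then exceeds the right side, which is $O(\rho^2)$. The same is true when $|\hat x-x_0|>\sqrt\rho$. In the remaining case, Taylor's theorem shows that the left side is $(\frac12+o(1))|H^{1/2}(\hat x-x_p)|^2$. Projection onto $\mathcal B$ does not increase distances, so (6) follows.

Modify the experiment so that the evaluation that would trigger $\mathcal E$, and all later ones, are made at $x_0$. The statistic $U$ can still be computed, and now
$$\sum_i|\Psi(X_i)|^2\le n(1+\beta(V_n^2-1)).$$

Give $p$ a prior $\pi_n$, obtained by scaling a fixed smooth density with finite Fisher information from the unit ball to radius $N/\sqrt n$. The joint score is
$$S=\nabla\log\pi_n(p)+\tau^{-2}\sum_i\big(Y_i-F_p(X_i)\big)\Psi(X_i).$$
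Integration by parts in $p$ gives $\mathbb E[(U-Ap)\cdot S]=\operatorname{tr}A$. Given $p$, the summands are martingale differences, so
$$\mathbb E|S|^2\le Cn/N^2+\tau^{-2}n(1+\beta(V_n^2-1)).$$
Cauchy–Schwarz gives $\mathbb E|U-Ap|^2\ge(\operatorname{tr}A)^2/\mathbb E|S|^2$. Insert this in (6), let $n\to\infty$, and then let $N\to\infty$. ∎

## Appendix B. Analysis of Algorithm 1

Let $f$ be admissible, and put $b_0=\min\{L,b\}$. In a half-disc of radius $b_0$, the harmonic measure of the arc at $z$ is at most $\frac4\pi\arctan(|z|/b_0)$. The two-constants theorem therefore gives
$$\log|f(z)|\le q+2T|z|/b_0\qquad(|z|<b_0). \tag{7}$$
Cauchy's estimate on $|z|=b_0/T$ yields $W=O(te^q)$. The admissible function $\sin(Tz/b)$ shows that $W\ge c_0t$.

**Lemma B.1.** *There are $O(\log n)$ nodes and weights satisfying (4).*

*Proof.* Write $r=\lambda\ell$, $b=\lambda a$ and $T=t/\lambda$. The functional $f\mapsto f'(0)$ has norm $W$ with respect to
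$$\max\Big\{\sup_{[-r,r]}|f|,\ e^{-q}\sup_{[-L,L]}|f|,\ e^{-T}\sup_{\mathbb S_b}|f|\Big\}.$$
Embed the function space diagonally in the product of the three corresponding normed spaces. The Hahn–Banach and Riesz theorems give
$$f'(0)=\int_{-r}^rf\,d\mu_1+\int_{-L}^Lf\,d\mu_2+\chi(f),$$
where $\|\mu_1\|+e^q\|\mu_2\|\le W$ and $|\chi(f)|\le We^{-T}\sup_{\mathbb S_b}|f|$.

Chebyshev coefficients of $f$ on $[-L,L]$ decay geometrically. So $f$ is within $e^{-T}\sup_{\mathbb S_b}|f|$ of a polynomial of degree $k=O(T)$ on that interval. By Carathéodory's theorem, we can replace the positive and negative parts of each $\mu_i$ by measures with at most $k+1$ atoms and the same moments of orders $0,\dots,k$. This does not increase total variation, and it adds an error of at most $2We^{-T}\sup|f|$. The atoms from $\mu_1$ are the inner nodes, and those from $\mu_2$ are the outer nodes. ∎

**Proposition B.2.** *Assume (3). In the confined setting, assume also that the closed ball $B(x_0,L)$ lies in the interior of $\mathcal D$ and that $\eta$ is sufficiently small. For large $n$, Algorithm 1 is $(\ell,\beta)$-zoomed. Uniformly on $\mathcal F_\eta$, its expected regret is at most*
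$$(1+o(1))\,\frac{\tau^2(\operatorname{tr}H_F^{-1/2})^2W^2}{2n}.$$

*Proof.* By (4), a directional estimate with budget $m$ uses at most $m+O(\log n)$ evaluations. At most $\beta m+O(\log n)$ of them are outer. Its noise is Gaussian with variance at most $\tau^2W^2/m$. Applying (4) to $s\mapsto e^{-s^2}F(x+sv)$, which is uniformly bounded on $\mathbb S_{\lambda a}$, shows that its bias is $o(W/\sqrt n)$.

Since $\beta n\ge c_0n^\varepsilon$, the total number of evaluations is at most $n$. The grid and the outer nodes together use at most $\beta n$. The stopping rule keeps every inner node within $\ell$ of the output. Thus the algorithm is zoomed.

The Chebyshev coefficients of $F$ on $\mathcal D$ decay geometrically, uniformly on $\mathcal F_\eta$. Truncation at the degree of $g$ therefore has $C^2$ error $O(n^{-2})$. By discrete orthogonality, each fitted coefficient has bias $O(n^{-2})$ and Gaussian error of variance $O(\log n/(\beta n))$. The number of basis functions and their $C^2$ norms are powers of $\log n$. Hence, with probability $1-O(n^{-2})$,
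$$\|g-F\|_{C^2(\mathcal D)}\le\delta:=\ell n^{-\varepsilon/3}.$$
On this event, (2) gives
$$c_0|x^0-x_F|^2\le(F-g)(x^0)-(F-g)(x_F)\le C\delta|x^0-x_F|.$$
So $|x^0-x_F|=O(\delta)$ and $\tilde H=H_F+O(\delta)$.

Let $\zeta_k$ be the noise in the $k$th gradient estimate. Except with probability $O(n^{-2})$, every $|\zeta_k|$ is at most $\nu:=W\log^2n/\sqrt n$. Since $W=O(te^q)$, condition (3) gives $\nu=o(\delta)$. Taylor's theorem and induction give
$$x^{k+1}-x_F=-\tilde H^{-1}\zeta_k+O(\delta|x^k-x_F|)+o(W/\sqrt n).$$
All iterates stay within $O(\delta)=o(\ell)$ of $x_F$, so the stopping rule is not triggered. By the choice of $J$, we have $|x^J-x_F|=O(\nu)$. Therefore
$$\hat x-x_F=-\tilde H^{-1}\zeta_J+o(W/\sqrt n).$$

Conditionally on the past, the allocation among directions gives
$$\mathbb E\big[\zeta_J^\top\tilde H^{-1}\zeta_J\big]\le\tau^2W^2(\operatorname{tr}\tilde H^{-1/2})^2/m_J.$$
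On the good event the regret is $(\frac12+o(1))|\tilde H^{1/2}(\hat x-x_F)|^2$, and $m_J\sim n$. The exceptional events contribute $O(n^{-2})$. ∎

## Appendix C. Proof of Theorem 1

We use Bernstein's inequalities [19]. If $f$ is entire of exponential type at most $\sigma$ and $|f|\le B$ on $\mathbb R$, then
$$|f(z)|\le Be^{\sigma|\operatorname{Im}z|},\qquad|f'(0)|\le\sigma B. \tag{8}$$
Note that $\kappa=q/(\ell t)$. Put
$$P=t\Big(1+\frac{\kappa}{\log(2+\kappa)}\Big),\qquad\Lambda=\min\{te^q,P\}.$$
We must show that $R_n\asymp\Lambda^2/n$.

**Lower bound.** Fix $\gamma\in(0,1)$ with $4a\gamma<\varepsilon$. The first test function is
$$f_1(z)=m\sin(\gamma tz),\qquad m=\max\big\{1,\min\{e^q,1/(2\ell t)\}\big\}.$$
Let $k_*=\gamma q/\log(2+\kappa)$. If $k_*\ge1$, let $k$ be the largest odd integer not exceeding $k_*$. With $T_k$ the Chebyshev polynomial, the second test function is
$$f_2(z)=\pm T_k\Big(\frac z{2\ell}\Big)\Big(\frac{\sin(z/h)}{z/h}\Big)^k,\qquad h=\ell(2+\kappa).$$
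The sign is chosen so that $f_2'(0)=k/(2\ell)$.

Both functions are odd and bounded by $1$ on $[-2\ell,2\ell]$. Both are bounded by $e^q$ on $\mathbb R$. For $f_2$, this holds because for $|x|\ge2\ell$,
$$|f_2(x)|\le(|x|/\ell)^k(h/|x|)^k=(2+\kappa)^k\le e^q.$$
Their exponential types are $\gamma t$ and $k/h\le2\gamma t$. Condition (3) gives $q\le(1-\varepsilon)t+O(1)$. By (8), both functions are $o(\sqrt n)$ on $\mathbb S_{2a}$ and have derivative $O(te^q)$ at zero.

If $k_*\ge1$, then $k\ge k_*/3$, and so $\max\{f_1'(0),f_2'(0)\}\ge c_0P$. If $k_*<1$, then $P\le t+1/(\gamma\ell)$, and so $f_1'(0)=\gamma tm\ge c_0\Lambda$. In either case, Proposition A.2 with $\lambda=\frac12$ and $V_n=e^q$ gives $R_n\ge c_0\Lambda^2/n$.

**Upper bound.** Take $\lambda=\frac12$, and choose $L$ with the closed ball $B(x_0,L)$ in the interior of $\mathcal D$. Let $b_0=\min\{L,a/2\}$. Decreasing $\ell$ by a constant factor strengthens the zoom constraint and changes $\Lambda$ by at most a constant factor. It also preserves (3) with a smaller $\varepsilon$. So assume that $\ell\le b_0/2$. By Proposition B.2, it suffices to prove $W\le C\Lambda$.

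Let $f$ be admissible, and put $r=\ell/2$ and $\varrho=2+b_0\kappa$. Let $\mathfrak g(z)=\log|z+\sqrt{z^2-1}|$ be the Green function of the complement of $[-1,1]$. It satisfies $\mathfrak g(z)\le|z|$.

The ellipse $\{\mathfrak g(z/r)\le\log\varrho\}$ contains the disc of radius $r/2$. It lies inside the disc of radius $r\varrho=\ell+b_0q/(2t)\le b_0$. By (7), $\log|f|\le Q:=3q+4t\ell/b_0$ on the ellipse. The maximum principle then gives $\log|f(z)|\le Q\,\mathfrak g(z/r)/\log\varrho$ there. Cauchy's estimate on the circle of radius $r/(2+Q/\log\varrho)$ yields
$$W\le e\,(2+Q/\log\varrho)/r\le C(1/\ell+P).$$

We also know that $W\le Cte^q$. It remains to check that $\min\{te^q,1/\ell\}\le3P$. Put $y=\min\{e^q,1/(\ell t)\}$. If $q\le1$, then $y\le3$. If $q>1$, use $\kappa\ge qy$ and the monotonicity of $x/\log(2+x)$ to get
$$\frac\kappa{\log(2+\kappa)}\ge\frac{qy}{\log(2+qe^q)}\ge\frac y3 .$$
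Hence $W\le C\Lambda$. ∎

## Appendix D. Proof of Theorem 2

Fix $\ell$ and $\vartheta\in[0,1]$, and write $Z=Z_\vartheta$. We first construct the potential that governs the extremal problem.

**Lemma D.1.** *There are $\ell'\in[\ell,\infty]$ and a continuous function $u:\overline{\mathbb S_a}\to[0,1]$, even in both coordinates, with the following properties.*

1. *$u$ is subharmonic on $\mathbb S_a$, and harmonic off $\Sigma=[-\ell,\ell]\cup\{x\in\mathbb R:|x|\ge\ell'\}$.*
2. *$u=1$ on $\partial\mathbb S_a$, $u=0$ on $[-\ell,\ell]$, and $u=1-\vartheta$ on the rest of $\Sigma$. On $[0,\infty)$, $u$ is nondecreasing with limit $1-\vartheta$.*
3. *Near $(-\ell,\ell)$ we have $u=|\operatorname{Im}\Phi|$, where $\Phi$ is holomorphic and real on that interval, $\Phi(0)=0$ and $\Phi'(0)=Z/a$.*

*Proof.* For $\vartheta=1$, take $u=|\operatorname{Im}z|/a$ and $\ell'=\ell$. Otherwise $Z>1>\vartheta$. Put
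$$\sigma(z)=\sinh^2\frac{\pi z}{2a},\qquad G(z)=\frac1a\sqrt{\frac{Z^2s^2-\vartheta^2\sigma(z)}{s^2-\sigma(z)}},$$
with the principal square root. Define $\ell'>\ell$ by $\sigma(\ell')=Z^2s^2/\vartheta^2$, with $\ell'=\infty$ if $\vartheta=0$.

On the closed strip, $\sigma$ is positive only at real points. So $G$ is holomorphic away from the real gaps $\ell\le|x|\le\ell'$. Let $\Phi(z)=\int_0^zG$. Set $u=\operatorname{Im}\Phi$ in the upper half-strip, and reflect evenly. The singularities at $\pm\ell$ are integrable, so $u$ is continuous. The symmetries of $G$ make $u$ even in $x$. In the upper half-strip,
$$u_x=\operatorname{Im}G,\qquad u_y=\operatorname{Re}G\ge0.$$

The function $G$ is real on $(-\ell,\ell)$, on the real rays $|x|>\ell'$, and on the top edge. Hence $u$ is constant on each of these pieces. We have $u(0)=0$, and (5) says that $u(ia)=1$.

On $(\ell,\ell')$, the boundary value of $G$ from above is a positive multiple of $i$. Thus $u$ increases there. Also $u_y=0$ there, so the reflection is harmonic across the gap. As $|\operatorname{Re}z|\to\infty$, we have $G\to\vartheta/a$ uniformly, and therefore
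$$u(x)=1-\int_0^a\operatorname{Re}G(x+iy)\,dy\longrightarrow1-\vartheta .$$

Finally, since $u_y\ge0$, the function $u(x+i(\delta+|y|))$ is near the real axis the maximum of two harmonic functions. Letting $\delta\downarrow0$ shows that $u$ is subharmonic. ∎

For $\vartheta=0$, integrating $u_x$ from $L_*$ to infinity gives $\theta_*=1-u(L_*)$. Since $L_*>\ell$ and $u$ increases strictly on $(\ell,\infty)$, we have $0<\theta_*<1$.

**Lemma D.2.** *For fixed $L\ge\ell$, as $T\to\infty$,*
$$M(\ell,L,a;(1-\vartheta)T,T)\le(1+a^2/L^2+o(1))\,ZT/a .$$
*Also, $M(\ell,\ell,a;q,T)\le(1+o(1))Z_0T/a$ for every $q\ge0$.*

*Proof.* For admissible $f$, put $\tilde f(z)=f(z)e^{-Tz^2/L^2}$ and $T'=(1+a^2/L^2)T$. Then $|\tilde f|\le1$ on $[-\ell,\ell]$, $|\tilde f|\le e^{(1-\vartheta)T'}$ on all of $\mathbb R$, and $|\tilde f|\le e^{T'}$ on $\mathbb S_a$.

The function $\log|\tilde f|-T'u$ is subharmonic and bounded above on $\mathbb S_a\setminus\Sigma$. Its upper limit is nonpositive at every finite boundary point. The extended maximum principle [20] gives $|\tilde f|\le e^{T'u}$.

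By property 3, the functions $\tilde f(z/T')$ form a normal family as $T\to\infty$. Every limit is entire and bounded by $e^{(Z/a)|\operatorname{Im}z|}$. By (8), its derivative at zero has modulus at most $Z/a$. This proves the first claim. For the second, repeat the argument with $\vartheta=0$, $\tilde f=f$ and $T'=T$. ∎

**Lemma D.3.** *Let $\vartheta<1$ and $0<\gamma<a$. For all large $T$, there is an odd function $g_T$, holomorphic on $\mathbb S_{a-\gamma}$ and real on $\mathbb R$, such that*
$$|g_T|\le1\text{ on }[-\ell,\ell],\qquad|g_T|\le e^{T(u+\gamma)}\text{ on }\mathbb R,\qquad|g_T|\le e^{T(1+\gamma)}\text{ on }\mathbb S_{a-\gamma},$$
*and $|g_T'(0)/T-Z/a|\le\gamma$.*

*Proof.* The least harmonic majorant of $u$ is bounded and has boundary values $1$, so it equals $1$. The Riesz decomposition [20] gives
$$u(z)=1+\int_{\mathbb R}\log\Big|\tanh\frac{\pi(z-y)}{4a}\Big|\,d\mu(y)$$
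for an even positive measure $\mu$.

Truncate $\mu$, and approximate it weakly by even atomic measures whose masses are multiples of $1/N$. This gives finite products $B_N$ of the displayed $\tanh$ factors. Each is even or odd, real on $\mathbb R$, and bounded by $1$ on $\mathbb S_a$. Along a sequence $N\to\infty$,
$$u_N:=1+N^{-1}\log|B_N|\longrightarrow u$$
locally uniformly in the open upper half-strip. These functions are harmonic there, so their derivatives also converge.

Fix $\alpha\in(0,1)$. Choose $\delta\in(0,\gamma)$ small and then $N$ large, so that $v(x)=u_N(x+i\delta)-u_N(i\delta)$ satisfies
$$v(x)\le\alpha x^2\quad(|x|\le\ell),\qquad v(x)\le u(x)+\alpha\quad(\alpha x^2\le2),$$
$$|u_N(i\delta)|\le\alpha,\qquad|\partial_yu_N(i\delta)-Z/a|\le\alpha .$$
Only the first condition needs explanation. The function $v$ is even and vanishes at zero, and property 3 makes $v''$ uniformly small on $|x|\le\ell/2$. On $\ell/2\le|x|\le\ell$, the function $v$ itself is uniformly small.

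Define
$$E(z)=e^{-N\alpha z^2}\,B_N(z+i\delta)/B_N(i\delta).$$
On the real line, $N^{-1}\log|E|=v-\alpha x^2$. This is at most $0$ on $[-\ell,\ell]$. It is at most $u+\alpha$ everywhere, because $v\le2$ handles the range $\alpha x^2>2$. On $\mathbb S_{a-\gamma}$, we have $N^{-1}\log|E|\le1+\alpha+\alpha a^2$.

Moreover, $E(0)=1$ and $E(-z)=\overline{E(\bar z)}$. The Cauchy–Riemann equations give $E'(0)=-iN\partial_yu_N(i\delta)$. With $m=\lfloor T/N\rfloor$, set
$$g_T(z)=\frac{E(-z)^m-E(z)^m}{2i}.$$
This function is odd and real on $\mathbb R$, and $g_T'(0)=mN\partial_yu_N(i\delta)$. All the claims follow if $\alpha$ is small enough. ∎

**Lower bounds in Theorem 2.** Take $\vartheta=0$ in (a) and $\vartheta=\theta$ in (b). In both cases, $u(x)\le1-\theta$ for real $|x|\le L_*$. Fix $\lambda\in(0,1)$.

If $\theta<1$, choose $\gamma$ so small that
$$\lambda a<a-\gamma,\qquad\lambda(1+\gamma)<1,\qquad\lambda(1-\theta+\gamma)<1-\theta,\qquad\gamma<Z/a.$$
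Then $f_n(z)=g_{\lambda t}(\lambda^2z)$ satisfies Proposition A.2 with $V_n=e^{\lambda(1-\theta+\gamma)t}$. We have $\beta V_n^2\to0$ and $f_n'(0)\ge\lambda^3(Z/a-\gamma)t$. If $\theta=1$, use $f_n(z)=\sin(\lambda^2tz/a)$ and $V_n=1$.

Let $\gamma\to0$ and then $\lambda\to1$. Since $t/a=(\log n)/c$, we obtain $R_n\ge(1-o(1))C_0Z^2\log^2n/n$.

**Upper bounds in Theorem 2.** Rescaling the variable gives $M(\lambda\ell,\lambda L,\lambda a;q,T)=M(\ell,L,a;q,T)/\lambda$.

For (a), run Algorithm 1 with outer radius $\lambda\ell$. The second claim of Lemma D.2 gives $W\le(1+o(1))Z_0t/(a\lambda^2)$.

For (b), run it with outer radius $\lambda L$, where $L\ge\ell$. Since $q=(1-\theta)t\le(1-\theta)t/\lambda$, the first claim gives $W\le(1+a^2/L^2+o(1))Z_\theta t/(a\lambda^2)$.

Apply Proposition B.2 and let $\eta\to0$. Finally let $\lambda\to1$ and, in (b), $L\to\infty$. ∎
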